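# FASTER CONVERGENCE RATES FOR ILL-POSED MIXED VARIATIONAL INEQUALITIES UNDER AN ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed variational inequalities in an $s$-uniformly convex Banach space, with errors $h,\delta,\varepsilon$ in the operator, the right-hand side and the convex functional. We assume a local tangential cone condition, an adjoint source condition and an angle condition of order $\theta\in[0,1]$. The last is inverse-strong monotonicity for $\theta=0$, and it holds with $\theta=1$ for all monotone potential operators. For $\theta>0$ the cone constant must be less than 1. We construct an iterated regularization with an a posteriori stopping rule that does not use $\theta$. In Hilbert space its error is $O((h+\delta)^{1/(3-\theta)}+\varepsilon^{1/(4-\theta)})$, whereas the Browder–Tikhonov method cannot guarantee an exponent above $1/3$ in $\delta$ even for linear self-adjoint operators. In every $\ell_p$, $1<p<\infty$, the exponents we obtain are the best that any method can guarantee under these assumptions. The bound 1 on the cone constant is sharp.

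## 1. INTRODUCTION

Throughout, $X$ is a real reflexive Banach space with strictly convex dual $X^*$. Both norms are written $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the duality pairing. Let $A:X\to X^*$ be monotone and hemicontinuous, let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $f\in X^*$. We want to approximate a solution $x_0$ of

$$\langle A(x_0)-f,x-x_0\rangle+\varphi(x)-\varphi(x_0)\ge0,\quad\forall x\in X. \tag{1.1}$$

Indicator functions $\varphi$ give classical variational inequalities, and $\varphi=0$ gives the equation $A(x)=f$.

The available data are a monotone hemicontinuous $A_h:X\to X^*$, an element $f_\delta$, and a convex lower semicontinuous $\varphi_\varepsilon$ with the same effective domain as $\varphi$. They satisfy

$$\|A_h(x)-A(x)\|\le hg(\|x\|),\quad \|f_\delta-f\|\le\delta,\quad |\varphi_\varepsilon(x)-\varphi(x)|\le\varepsilon d(\|x\|), \tag{1.2}$$

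the last inequality on that domain. The functions $g,d$ are bounded on bounded sets, and $\tau=(h,\delta,\varepsilon)\ne0$. The Browder–Tikhonov method (see [1,10]) fixes $x_*\in X$ and defines $x_\alpha^\tau$ by

$$\langle A_h(x_\alpha^\tau)+\alpha U^s(x_\alpha^\tau-x_*)-f_\delta,x-x_\alpha^\tau\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_\alpha^\tau)\ge0,\quad\forall x\in X. \tag{1.3}$$

Here $U^s$ is the duality mapping with $\langle U^s(x),x\rangle=\|x\|^s$ and $\|U^s(x)\|=\|x\|^{s-1}$. We always assume that $s\ge2$ and that, for some $m_s>0$,

$$\langle U^s(x)-U^s(y),x-y\rangle\ge m_s\|x-y\|^s,\quad\forall x,y\in X. \tag{1.4}$$

Buong and Thuy [4] studied (1.3) for inverse-strongly monotone operators,

$$\langle A(x)-A(y),x-y\rangle\ge m_A\|A(x)-A(y)\|^2,\quad m_A>0. \tag{1.5}$$

With $B=A'(x_0)$, they imposed for all $x\in X$ the tangential cone condition

$$\|A(x)-A(x_0)-B(x-x_0)\|\le\tilde\tau\|A(x)-A(x_0)\|, \tag{1.6}$$

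together with the source condition

$$B^*z=U^s(x_0-x_*)\quad\text{for some } z\in X. \tag{1.7}$$

Their Theorem 1 bounds the error, under a generalized discrepancy principle, by a power of $h+\delta+\varepsilon$ whose exponent is at most $1/(3s)$. Non-monotone perturbations are treated in [15].

Better exponents are known in related settings. For variational inequalities in Hilbert space with (1.5), (1.7), a Lipschitz derivative and a small source element, Plato and Hofmann [13] obtained $O(\delta^{1/3})$, improving on Liu and Nashed [11]. For equations, variational source conditions give rates up to $O(\delta^{1/3})$ in Hilbert space [7] and up to $O(\delta^{1/(2s-1)})$ in Banach space [5]. The rate $O(\delta^{1/2})$ is classical for equations in Hilbert space when $x_0-x_*$ lies in the range of $B$ and the nonlinearity is suitably restricted [14]. However, Section 3 shows that (1.3) loses this rate once a nonsmooth $\varphi$ is present: no choice of $\alpha$ guarantees an exponent above $1/3$, even if $A$ is linear and self-adjoint.

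The aim of this paper is to pass the exponent $1/(2s-1)$ for arbitrary $\varphi$, and to determine how far one can go. The answer depends on one property of $A$ and one property of $X$.

We say that $A$ satisfies the *angle condition of order* $\theta\in[0,1]$ if, for some $\sigma>0$ and all $x,y,w\in X$,

$$\langle A(y)-A(w),x-y\rangle_+^{\,2-\theta}\le\sigma\langle A(x)-A(w),x-w\rangle\,\|x-y\|^{2-2\theta}. \tag{1.8}$$

Here $a_+=\max\{a,0\}$, and a factor with exponent zero equals 1. This condition connects two familiar classes.

- For $\theta=0$ it is equivalent to (1.5) with $m_A=1/\sigma$. Indeed, monotonicity bounds the pairing on the left by $\|A(x)-A(w)\|\,\|x-y\|$, so (1.5) implies (1.8). For the converse, put $y=x-te$, divide by $t^2$, let $t\downarrow0$, and take the supremum over $\|e\|=1$.
- For $\theta=1$ it is angle-boundedness in the sense of Brézis and Browder [3] (see also [2]). Every gradient of a convex functional satisfies it with $\sigma=1$, because it is then the cyclic monotonicity inequality for $w,y,x$.

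If (1.8) holds for $\theta=0$ and for $\theta=1$ with the same $\sigma$, then taking weighted geometric means gives it for every $\theta\in[0,1]$.

Concerning the space, let $\kappa\in[0,1/2]$ be such that on every bounded set, with some constant $L$,

$$\|U^s(x)-U^s(y)\|\le L\langle U^s(x)-U^s(y),x-y\rangle^{\kappa}. \tag{1.9}$$

The value $\kappa=0$ is always admissible. If $X^*$ has modulus of convexity of power type $q\ge2$, one may take $\kappa=1/q$. This follows from the Xu–Roach inequality [16] in $X^*$, which for $u=U^s(x)$, $v=U^s(y)$ and $s'=s/(s-1)$ gives

$$\langle u-v,x-y\rangle\ge c\max\{\|u\|,\|v\|\}^{s'-q}\|u-v\|^q.$$

In $\ell_p$, $L_p$ and $W_p^m$, $1<p<\infty$, we therefore take $s=\max\{2,p\}$ and $\kappa=\min\{1/2,1-1/p\}$.

Put

$$\gamma=2s-\min\{2,\theta\kappa s\}. \tag{1.10}$$

Assume (1.7), (1.8), and (1.6) near $x_0$, with $\tilde\tau<1$ if $\theta>0$. We construct an approximation $x^\tau$ such that

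$$\|x^\tau-x_0\|=O\big((h+\delta)^{1/(\gamma-1)}+\varepsilon^{1/\gamma}\big). \tag{1.11}$$

The hypotheses of [4] correspond to $\theta=0$. There (1.11) replaces $1/(3s)$ by $1/(2s-1)$ and $1/(2s)$, as one would expect from [5,7,13]. The main contribution is the case $\theta\kappa>0$, in which the same algorithm has strictly larger exponents. For potential or angle-bounded operators with $\tilde\tau<1$ they are as follows.

| Space | Best exponent in [4] | Exponent of $h+\delta$ in (1.11) | Exponent of $\varepsilon$ in (1.11) |
|---|---|---|---|
| Hilbert | $1/6$ | $1/2$ | $1/3$ |
| $L_p$, $1<p\le2$ | $1/6$ | $p/(p+2)$ | $p/(2p+2)$ |
| $L_p$, $2\le p\le4$ | $1/(3p)$ | $2/(3p-2)$ | $2/(3p)$ |
| $L_p$, $p\ge4$ | $1/(3p)$ | $1/(2p-3)$ | $1/(2p-2)$ |

Section 3 shows that, under these assumptions, (1.11) is worst-case optimal in $\ell_p$ for all $p$ and $\theta$. It also shows that in Hilbert space the gain disappears at $\tilde\tau=1$.

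Several ingredients are borrowed. The duality mapping is shifted from step to step as in Bregman iteration [12], although our shift is chosen differently. Using the source set as a priori information, and proving lower bounds with two indistinguishable problems, are classical ideas [8]. The stopping rule is of Lepskii type [9]; see [7] for its use with monotone equations. The two-sided use of (1.6) with a small constant goes back to [6].

Below, $a\sim b$ means that $a/b$ lies between two positive constants.

## 2. MAIN RESULT

Fix $\rho\in(0,1]$ and let $V=\{x:\|x-x_0\|\le2\rho\}$. Let $G\ge1$ be an upper bound for $g(\|x\|)$ and $d(\|x\|)$ on $V$; a crude bound on $\|x_0\|$ suffices to find one. Write $U(x)=U^s(x-x_*)$ and, for $k\ge1$,

$$\eta=Gh+\delta,\quad \zeta=2G\varepsilon,\quad t_k=2^{-k}\rho,\quad \omega_k=(\eta t_k+\zeta)^{1/2},\quad \alpha_k=\frac{3\omega_k^2}{m_st_k^s}.$$

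Start with $u_1=0$. Given $u_k\in X^*$, let $x_k$ solve

$$\langle A_h(x_k)+\alpha_k(U(x_k)-u_k)-f_\delta,x-x_k\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_k)\ge0,\quad\forall x\in X. \tag{2.1}$$

This is (1.3) with another right-hand side. It has a unique solution by (1.4) and the surjectivity of coercive maximal monotone operators (see [1]). Define a norm on $X^*$ by

$$N_k(u)=\sup_{\|w\|\le\rho}\frac{|\langle u,w\rangle|}{r_k(w)},\qquad r_k(w)=\|A_h(x_k+w)-A_h(x_k)\|+\omega_k,$$

and choose

$$u_{k+1}\in\operatorname*{argmin}_{u\in X^*}\big\{N_k(u)+t_k^{-\kappa s}\|u-U(x_k)\|\big\}. \tag{2.2}$$

A minimizer exists because this functional is convex, continuous and coercive on a reflexive space. Finally, set $x^\tau=x_n$, where $n$ is the first index $k\ge1$ such that

$$t_k<\eta+\zeta\qquad\text{or}\qquad\|x_{k+1}-x_k\|>2t_k. \tag{2.3}$$

The procedure uses no derivatives and none of $\theta,\sigma,\tilde\tau,z$. To see the purpose of (2.2), suppose that $A_h$ is linear. The Hahn–Banach theorem then gives

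$$N_k(u)=\min_{y\in X}\max\{\|y\|,\ \rho\,\omega_k^{-1}\|u-A_h^*y\|\}.$$

So (2.2) replaces $U(x_k)$ by a nearby element that almost satisfies the source condition.

In Lemmas 1–4, $x_0$ solves (1.1), conditions (1.7)–(1.9) hold, and (1.6) holds on $V$, with $\tilde\tau<1$ if $\theta>0$. The operator $B:X\to X^*$ may be any bounded linear operator with these properties. The letter $C$ denotes constants that depend only on $s,m_s,\kappa,\theta,\sigma,\tilde\tau,\rho$, on the constant $L$ for the set $V-x_*$, and on upper bounds for $\|B\|$ and $\|z\|$. In particular, they do not depend on $k$ or on the data.

Put $u_0=U(x_0)$ and $\mu=\min\{1,\theta\kappa s/2\}$, so that $\gamma=2s-2\mu\ge2$. Put also

$$R(x)=\|A(x)-A(x_0)\|,\quad D(x)=\langle A(x)-A(x_0),x-x_0\rangle,\quad \Delta(x)=\langle U(x)-u_0,x-x_0\rangle.$$

Condition (1.6) yields

$$(1-\tilde\tau)R(x)\le\|B(x-x_0)\|\le(1+\tilde\tau)R(x),\quad x\in V. \tag{2.4}$$

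**Lemma 1.** *If $x$ lies on the segment $[x_0,x_k]$ and $\|x-x_0\|\le t_k$, then*

$$D(x)+\alpha_k\Delta(x)\le\alpha_k\langle u_k-u_0,x-x_0\rangle+\omega_k^2 .$$

*Proof.* The operator $T=A_h+\alpha_k(U-u_k)-f_\delta$ is monotone. Write $x=x_0+\lambda(x_k-x_0)$ with $0\le\lambda\le1$. Monotonicity of $T$, convexity of $\varphi_\varepsilon$, and (2.1) tested with $x_0$ give

$$\langle T(x),x-x_0\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_0)\le\lambda\big[\langle T(x_k),x_k-x_0\rangle+\varphi_\varepsilon(x_k)-\varphi_\varepsilon(x_0)\big]\le0 .$$

All values of the functionals here are finite. Subtract (1.1) and apply (1.2) at the points $x,x_0\in V$. This gives

$$D(x)+\alpha_k\langle U(x)-u_k,x-x_0\rangle\le\eta\|x-x_0\|+\zeta\le\omega_k^2,$$

which is the assertion. ■

**Lemma 2.** *For every $x\in X$ and $\lambda>0$ there is $y\in X$ such that*

$$\|x-y\|\le\|x-x_0\|,\qquad R(y)=\lambda\|x-y\|\le\big(\sigma\lambda^\theta D(x)\big)^{1/2}. \tag{2.5}$$

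*Moreover,*

$$R(x)\le C\sqrt{D(x)}\quad\text{whenever }\|x-x_0\|\le\rho. \tag{2.6}$$

*Proof.* The operator $w\mapsto A(x+w)+\lambda U^2(w)$ is monotone, hemicontinuous and coercive. By the Browder–Minty theorem it is surjective, so there is $y$ with

$$A(y)-A(x_0)=\lambda U^2(x-y).$$

Thus $R(y)=\lambda\|x-y\|$. Since $A$ is monotone,

$$0\le\langle U^2(x-y),y-x_0\rangle\le\|x-y\|\,\|x-x_0\|-\|x-y\|^2,$$

which proves the first inequality in (2.5). Condition (1.8) with $w=x_0$ reads

$$(\lambda\|x-y\|^2)^{2-\theta}\le\sigma D(x)\|x-y\|^{2-2\theta}.$$

Hence $\lambda^2\|x-y\|^2\le\sigma\lambda^\theta D(x)$, and (2.5) is proved.

For $\theta=0$, (2.6) follows from (1.5). For $\theta>0$, take $\lambda=1$ in (2.5). Then $y\in V$, and (2.4) gives

$$(1-\tilde\tau)R(x)\le\|B\|\,\|x-y\|+(1+\tilde\tau)R(y)\le(\|B\|+2)\sqrt{\sigma D(x)}.\qquad ■$$

**Lemma 3.** *There is a constant $C_1>0$, of the same kind as $C$, with the following property. The estimate*

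$$\langle u_k-u_0,x-x_0\rangle\le C_1t_k^{\mu}\big(\sqrt{D(x)}+\omega_k\big)\quad\text{for all }x\text{ with }\|x-x_0\|\le t_k \tag{2.7}$$

*holds for $k=1$. It holds with $k+1$ in place of $k$ whenever $\eta\le t_k$ and*

$$\|x_k-x_0\|\le t_k,\qquad D(x_k)\le4\omega_k^2,\qquad\Delta(x_k)\le m_st_k^s. \tag{2.8}$$

*Proof.* For $k=1$ we have $u_1=0$ and $t_1=\rho/2$. By (1.7), (2.4) and (2.6),

$$|\langle u_0,x-x_0\rangle|\le\|z\|\,\|B(x-x_0)\|\le C\sqrt{D(x)},$$

which gives (2.7).

Now assume (2.8) and $\eta\le t_k$. Then $\eta\le\omega_k$, and $R(x_k)\le C\omega_k$ by (2.6). For $\|w\|\le\rho$, both $x_k$ and $x_k+w$ lie in $V$, so

$$|r_k(w)-R(x_k+w)|\le\omega_k+2\eta+R(x_k)\le C\omega_k. \tag{2.9}$$

Since $r_k(w)\ge\omega_k$, it follows from (1.7), (2.4) and (2.9) that

$$|\langle u_0,w\rangle|\le\|z\|(1+\tilde\tau)\big(R(x_k+w)+R(x_k)\big)\le Cr_k(w).$$

Thus $N_k(u_0)\le C$. Also $\|u_0-U(x_k)\|\le Ct_k^{\kappa s}$ by (1.9) and (2.8). So the functional in (2.2) is at most $C$ at $u_0$, and hence at its minimizer. For $v=u_{k+1}-u_0$, the triangle inequality now gives

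$$N_k(v)\le C,\qquad\|v\|\le Ct_k^{\kappa s}. \tag{2.10}$$

Let $\|x-x_0\|\le t_{k+1}$. Because $t_k=2t_{k+1}$ and $\omega_k\le\sqrt2\,\omega_{k+1}$, it suffices to prove

$$\langle v,x-x_0\rangle\le Ct_k^\mu\big(\sqrt{D(x)}+\omega_k\big). \tag{2.11}$$

Suppose first that $\theta=0$, so that $\mu=0$. Both $x-x_k$ and $x_0-x_k$ have norm at most $\rho$. By (2.9) and (2.10),

$$\langle v,x-x_0\rangle\le N_k(v)\big(r_k(x-x_k)+r_k(x_0-x_k)\big)\le C\big(R(x)+\omega_k\big),$$

and (2.6) gives (2.11).

Suppose next that $\theta>0$, so that $\tilde\tau<1$. For $\|w\|=\rho$, (2.9) and (2.4) give

$$r_k(w)\le\frac{\|Bw\|+\|B(x_k-x_0)\|}{1-\tilde\tau}+C\omega_k\le C\big(\|Bw\|+\omega_k\big).$$

By (2.10) and homogeneity,

$$|\langle v,w\rangle|\le C\big(\|Bw\|+\omega_k\|w\|\big),\quad\forall w\in X. \tag{2.12}$$

Take $y$ from Lemma 2 with $\lambda=t_k^{\kappa s}$. Then $\|y-x_0\|\le2\|x-x_0\|\le t_k$. We estimate $\langle v,x-y\rangle$ by the norm bound in (2.10), and $\langle v,y-x_0\rangle$ by (2.12) and (2.4). Using (2.5), we obtain

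$$\langle v,x-x_0\rangle\le C\big(\lambda\|x-y\|+R(y)+\omega_kt_k\big)\le C\big(t_k^{\theta\kappa s/2}\sqrt{D(x)}+t_k\omega_k\big).$$

As $t_k\le1$, this implies (2.11). ■

**Lemma 4.** *Let $c_0=\min\{1,(m_s/(3C_1))^2\}$. If $l\ge1$ and*

$$\omega_l^2\le c_0t_l^\gamma, \tag{2.13}$$

*then $\eta+\zeta\le t_k$ and (2.8) hold for $k=1,\dots,l$.*

*Proof.* The quantity $\omega_k^2t_k^{-\gamma}=\eta t_k^{1-\gamma}+\zeta t_k^{-\gamma}$ increases with $k$. Hence $\omega_k^2\le c_0t_k^\gamma$ for all $k\le l$. For these $k$ we get $(\eta+\zeta)t_k\le\omega_k^2\le t_k^2$, which is the first assertion. We also get

$$C_1\alpha_kt_k^\mu=\frac{3C_1}{m_s}\,\omega_k^2\,t_k^{-\gamma/2}\le\omega_k. \tag{2.14}$$

We prove (2.8) by induction. Let $k\le l$, and suppose that $k=1$ or that (2.8) is known for $k-1$. Then (2.7) holds by Lemma 3. Let $x=x_k$ if $\|x_k-x_0\|\le t_k$. Otherwise let $x$ be the point of $[x_0,x_k]$ at distance $t_k$ from $x_0$. Lemma 1, (2.7) and (2.14) give

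$$D(x)+\alpha_k\Delta(x)\le\omega_k\sqrt{D(x)}+2\omega_k^2 .$$

It follows that $\sqrt{D(x)}\le2\omega_k$ and $\alpha_k\Delta(x)\le\frac94\omega_k^2$. By (1.4) and the definition of $\alpha_k$,

$$m_s\|x-x_0\|^s\le\Delta(x)\le\tfrac34m_st_k^s .$$

So $\|x-x_0\|<t_k$. This forces $x=x_k$ and proves (2.8). ■

**Theorem 1.** *Let $X$ satisfy (1.4) and (1.9), let $x_0$ solve (1.1), and let the data satisfy (1.2). Suppose that:*

(i) *$A$ satisfies the angle condition (1.8) of some order $\theta\in[0,1]$;*

(ii) *the cone condition (1.6) holds for $\|x-x_0\|\le2\rho$ with a bounded linear operator $B$, where $\tilde\tau$ is arbitrary if $\theta=0$ and $\tilde\tau<1$ if $\theta>0$;*

(iii) *the source condition (1.7) holds.*

*Let $\gamma=2s-\min\{2,\theta\kappa s\}$. Then, for all sufficiently small $\tau$, the procedure (2.1)–(2.3) solves at most $2+\log_2(\rho/(\eta+\zeta))$ inequalities (2.1), and*

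$$\|x^\tau-x_0\|\le C\big(\eta^{1/(\gamma-1)}+\zeta^{1/\gamma}\big)=O\big((h+\delta)^{1/(\gamma-1)}+\varepsilon^{1/\gamma}\big).$$

*Proof.* Let $\tau$ be so small that (2.13) holds for $l=1$. The bound on the number of steps follows from the first test in (2.3).

Since $\omega_k^2t_k^{-\gamma}\to\infty$, there is a largest $l$ satisfying (2.13). For $k<l$, Lemma 4 gives $t_k\ge\eta+\zeta$ and

$$\|x_{k+1}-x_k\|\le t_k+t_{k+1}<2t_k.$$

Hence $n\ge l$. By Lemma 4 and the definition of $n$,

$$\|x_n-x_0\|\le\|x_l-x_0\|+\sum_{k=l}^{n-1}\|x_{k+1}-x_k\|\le t_l+2\sum_{k\ge l}t_k=10\,t_{l+1}.$$

Maximality of $l$ means that $c_0t_{l+1}^\gamma<\eta t_{l+1}+\zeta$. Therefore

$$t_{l+1}\le(2\eta/c_0)^{1/(\gamma-1)}+(2\zeta/c_0)^{1/\gamma},$$

which completes the proof. ■

**Remark 1.** Conditions (i)–(iii) force $x_0$ to be the solution nearest to $x_*$, which is the one approximated in [4]. Indeed, any solution $x$ with $\|x-x_0\|\le\rho$ has $D(x)=0$. Then $\langle u_0,x-x_0\rangle=0$ by (2.6), (2.4) and (1.7). The solution set is convex, so this equality holds for all solutions. It remains to note that $u_0$ is a subgradient of $\|\cdot-x_*\|^s/s$ at $x_0$.

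**Remark 2.** The constant $C$ does not depend on $\varphi$. We have not used Lipschitz continuity of $\varphi_\varepsilon$ or the requirement that $x_*$ is not a solution, both of which are assumed in [4]. On the other hand, the method is more expensive than (1.3). Problem (2.2) is convex, but for nonlinear $A_h$ the supremum defining $N_k$ may be costly to evaluate, and we make no claim about that cost.

## 3. EXAMPLES

We first show that the rate of Theorem 1 cannot be reached by tuning $\alpha$ in (1.3).

Let $X=\ell_2\times\ell_2$ and $s=2$. Let $e_i$ be the unit vectors of $\ell_2$, let $Ke_i=2^{-i}e_i$, and let $c=(1/i)_{i\ge1}$. Put

$$A(v,w)=\big(K(Kv+w),\,Kv+w\big),\quad\varphi(v,w)=2\|w\|,\quad f=0,\quad x_*=-(Kc,c).$$

The operator $A$ is bounded, linear, self-adjoint and nonnegative. Problem (1.1) is the minimization of $\frac12\|Kv+w\|^2+2\|w\|$, so its only solution is $x_0=0$. Moreover $x_0-x_*=A(0,c)$. Theorem 1 applies with $\theta=1$ and $\tilde\tau=0$, and for $h=\varepsilon=0$ it gives the error $O(\delta^{1/2})$.

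Now take $\delta=8^{-k}/k$ and $f_\delta=(-\delta e_k,0)$, with $A$ and $\varphi$ exact. The solution $x_\alpha^\tau=(v,w)$ of (1.3) is characterized by

$$K(Kv+w)+\alpha(v+Kc)=-\delta e_k,\qquad 0\in Kv+w+\alpha(w+c)+2\,\partial\|w\| . \tag{3.1}$$

The $k$-th coordinate of the first relation is

$$(4^{-k}+\alpha)(v_k+2^{-k}/k)=-2^{-k}w_k. \tag{3.2}$$

If $\alpha\le1$, solve the first relation in (3.1) with $w=0$. The result satisfies $|(Kv)_i|\le4^{-i}/i$ for all $i$, so $\|Kv+\alpha c\|\le\frac54\|c\|<2$. The second relation then holds as well, and by uniqueness $w=0$. If $\alpha>1$, then (3.2) gives $|v_k+2^{-k}/k|\le|w_k|$. In both cases $|v_k|+|w_k|\ge2^{-k}/k$. Consequently, along this sequence of noise levels,

$$\inf_{\alpha>0}\|x_\alpha^\tau-x_0\|\ge\frac{2^{-k}}{\sqrt2\,k}\ge\frac1{\sqrt2}\,\delta^{1/3}|\ln\delta|^{-2/3}.$$

We turn to examples that limit the accuracy of every method. Let $X=\ell_p$, $1<p<\infty$, with $s$ and $\kappa$ as in Section 1, and let $g=d\equiv1$. Denote by $\mathcal P(\theta,\tilde\tau,\rho,M)$ the class of problems $(A,\varphi,f,x_*)$ with a solution $x_0$ such that:

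- conditions (1.5), (1.7) and (1.8) hold, and (1.6) holds for $\|x-x_0\|\le2\rho$, where $B=A'(x_0)$ is the Fréchet derivative;
- the numbers $1/m_A,\ \sigma,\ \|B\|,\ \|z\|$ are at most $M$;
- $\varphi$ is Lipschitz with constant 1.

A *method* is any map from $(A_h,\varphi_\varepsilon,f_\delta,x_*,\tau)$ to $X$. Its worst-case error is the supremum of its error over the class and over all data satisfying (1.2). Let $E(\tau)$ be the infimum of the worst-case errors of all methods.

**Lemma 5.** *Let $A$ be monotone and $x'\ne x''$. Put $e=x''-x'$, $\xi=A(x'')-A(x')$ and $D=\langle\xi,e\rangle$. Suppose that $\|\xi\|\le1/2$ and*

$$D\le\max\{h\|e\|,\ \delta\|e\|,\ \varepsilon\}.$$

*Then there are two problems (1.1), solved by $x'$ and $x''$ respectively, that admit the same data (1.2). Their operators differ from $A$ by constants, and their functionals are convex and 1-Lipschitz.*

*Proof.* Put $f=A(x')$. Suppose first that $D\le\varepsilon$, and let

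$$\varphi'(x)=\max\{\langle\xi,x''-x\rangle,D\},\qquad\varphi''(x)=\max\{\langle\xi,x''-x\rangle,0\}.$$

Then $|\varphi'-\varphi''|\le\varepsilon$, $0\in\partial\varphi'(x')$ and $-\xi\in\partial\varphi''(x'')$. So $x'$ solves the problem $(A,\varphi',f)$, $x''$ solves $(A,\varphi'',f)$, and the first triple is admissible data for both.

Otherwise, choose $\xi_1\in X^*$ with $\langle\xi_1,e\rangle=D$ and $\|\xi_1\|=D/\|e\|$. Let $\varphi$ be the distance to the line through $x'$ and $x''$. The functional $\xi_1-\xi$ annihilates $e$ and has norm at most 1, so it belongs to $\partial\varphi(x'')$. Thus $x'$ solves $(A,\varphi,f)$, while $x''$ solves both $(A,\varphi,f+\xi_1)$ and $(A-\xi_1,\varphi,f)$. Since $\|\xi_1\|\le\max\{h,\delta\}$, the triple $(A,\varphi,f)$ is admissible data for one of the last two problems. ■

**Theorem 2.** *Let $X=\ell_p$, $1<p<\infty$. There is $M_0=M_0(p)$ such that the following statements hold for $M\ge M_0$ as $\tau\to0$.*

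(a) *Let $0\le\theta\le1$ and $0<\tilde\tau<1$. If $\theta\kappa s>2$, assume also that $\rho$ is sufficiently small, depending on $p$ and $\tilde\tau$. Then*

$$E(\tau)\sim(h+\delta)^{1/(\gamma-1)}+\varepsilon^{1/\gamma}.$$

(b) *If $p=2$, $\theta=1$ and $\tilde\tau=1$, then*

$$E(\tau)\sim(h+\delta)^{1/3}+\varepsilon^{1/4}.$$

*Proof.* In the class we have $\|x_0-x_*\|^{s-1}\le M^2$, so the constants of Theorem 1 are uniform. This gives the upper bounds; in (b) we apply Theorem 1 with $\theta=0$.

For the lower bounds, put $\Gamma=\gamma$ in (a) and $\Gamma=4$ in (b). For every small $t>0$ we shall construct $A$, $x_*$ and two points $x',x''$. Each of these points will satisfy the conditions of the class on $A$ and $x_0$, with constants independent of $t$, and

$$\|x''-x'\|\ge t,\qquad D=\langle A(x'')-A(x'),x''-x'\rangle=O(t^\Gamma). \tag{3.3}$$

Given this, take $t=c_1\max\{h^{1/(\Gamma-1)},\delta^{1/(\Gamma-1)},\varepsilon^{1/\Gamma}\}$ with a small constant $c_1>0$. By (3.3) and (1.5), Lemma 5 applies for small $\tau$. Adding a constant to $A$ does not affect (1.5)–(1.8), so both resulting problems belong to the class. Every method has error at least $t/2$ on one of them, which is the required bound.

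The constructions take place in $\mathbb R^4$ or $\mathbb R^2$, with Euclidean norm $|\cdot|$. We transfer them to $\ell_p$ by letting $A$ act on the first coordinates and setting the other coordinates of $A(x)$ to zero. This changes the constants by factors depending only on $p$, and leaves them unchanged if $p=2$. Recall that

$$U^s(x)=\|x\|^{s-p}j(x),$$

where $j$ applies $r\mapsto|r|^{p-1}\operatorname{sgn}r$ to each coordinate.

*A linear example.* Put $a=t^{s/2}$ and $b=t^{s/p}$, so that $\max\{a,b\}=t$. Let

$$x_*=0,\qquad x'=(1,1,0,0),\qquad x''=(1+a,1-a,b,0).$$

Then $j(x')=x'$ and $j(x'')=a_0x'+(a_1,-a_1,b^{p-1},0)$, where $a_0\to1$ and $a_1\sim a$ as $t\to0$. Let $\nu$ be the Euclidean length of the last vector. Then $\nu\sim t^{\kappa s}$, and $\nu\le1$ for small $t$. The vectors

$$n_1=x'/\sqrt2,\qquad n_2=\nu^{-1}(a_1,-a_1,b^{p-1},0),\qquad n_3=(0,0,0,1)$$

are orthonormal. Writing $v_i=\langle n_i,v\rangle$ and $w_i=\langle n_i,w\rangle$, define $A$ by

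$$\langle Av,w\rangle=v_1w_1+v_2(\nu^{2-\theta}w_2+\nu w_3)+\nu v_3(w_3-w_2).$$

Its quadratic form is $Q(v)=v_1^2+\nu^{2-\theta}v_2^2+\nu v_3^2\le|v|^2$. The Cauchy–Schwarz inequality gives

$$\langle Av,w\rangle^2\le2Q(v)\big[Q(w)+\nu^\theta w_3^2+\nu w_2^2\big]\le6\,Q(v)\,Q(w)^\theta|w|^{2-2\theta}. \tag{3.4}$$

In the last step each of the three terms in brackets is at most $Q(w)^\theta|w|^{2-2\theta}$; for the third we use $\nu\le\nu^{\theta(2-\theta)}$. In particular $|Av|^2\le6Q(v)$, which is (1.5).

For a linear operator, (1.8) takes the form

$$(\langle Av,w\rangle-Q(w))_+^{2-\theta}\le\sigma Q(v)|w|^{2-2\theta}.$$

If the left side is positive, then $Q(w)<\langle Av,w\rangle$, and (3.4) yields $\langle Av,w\rangle^{2-\theta}\le6Q(v)|w|^{2-2\theta}$. So (1.8) holds with $\sigma=6$.

Condition (1.6) is trivial. Since

$$A^*n_1=n_1,\qquad A^*(n_2+n_3)=(1+\nu^{1-\theta})\,\nu n_2,$$

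condition (1.7) holds at both $x'$ and $x''$ with bounded source elements. Finally, $x''-x'=(a,-a,b,0)$ is orthogonal to $n_1$ and $n_3$, so

$$D=\nu^{-\theta}(2aa_1+b^p)^2\sim t^{2s-\theta\kappa s}.$$

This proves (a) when $\theta\kappa s\le2$.

*A nonlinear example.* In the remaining cases $s=p\ge2$. For $2t\le\lambda\le1$, define on $\mathbb R^2$

$$A(x)=\psi(|x|)\frac{x}{|x|},\quad A(0)=0,\qquad\psi(r)=\min\{r,\lambda\}+(r-3\lambda)_+ .$$

Both $\psi$ and $\chi(r)=r-\psi(r)$ are nonnegative and nondecreasing. Hence $A$ is the gradient of a convex function, and

$$\langle A(x)-A(y),x-y\rangle-|A(x)-A(y)|^2\ge\big(\psi(|x|)-\psi(|y|)\big)\big(\chi(|x|)-\chi(|y|)\big)\ge0.$$

Thus (1.5) holds with $m_A=1$, and (1.8) holds with $\sigma=1$ for all $\theta$.

For small $t$, choose $b\in(0,1/2)$ with $b(1-b)^{p-1}=(2\lambda+t)t^{p-1}$. Then $b=O(\lambda t^{p-1})$. Put

$$x_*=(2\lambda,-1),\qquad x'=(2\lambda,0),\qquad x''=(2\lambda+t,-b).$$

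Let $\bar x$ be either $x'$ or $x''$. For small $t$ we have $2\lambda\le|\bar x|\le2.6\lambda$. Therefore $A'(\bar x)$ is $\lambda/|\bar x|$ times the orthogonal projection onto $\bar x^\perp$. By the choice of $b$, the vector $j(\bar x-x_*)$ is orthogonal to $\bar x$. So (1.7) holds at $\bar x$ with a bounded source element. The angle $\beta_0$ between $x'$ and $x''$ is at most $b/(2\lambda)$, whence

$$D=\lambda(|x'|+|x''|)(1-\cos\beta_0)\le b^2=O(\lambda^2t^{2p-2}). \tag{3.5}$$

It remains to check (1.6). Use an orthonormal basis whose first vector is $\bar x/|\bar x|$, and write $x=|x|(\cos\beta,\sin\beta)$. Then

$$A(x)-A(\bar x)=\big(\psi(|x|)\cos\beta-\lambda,\ \psi(|x|)\sin\beta\big),\qquad A'(\bar x)(x-\bar x)=\Big(0,\ \frac{\lambda|x|}{|\bar x|}\sin\beta\Big). \tag{3.6}$$

For (a) with $\theta\kappa s>2$, take $\lambda=1$. If $|x-\bar x|\le1/3$, then $\psi(|x|)=1$, and $|A(x)-A(\bar x)|=2|\sin(\beta/2)|\le|x-\bar x|$. The two vectors in (3.6) differ in norm by at most

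$$2\sin^2(\beta/2)+\tfrac12|x-\bar x|\,|\sin\beta|\le|x-\bar x|\,|A(x)-A(\bar x)|,$$

in the sense that this bounds the norm of their difference. So (1.6) holds with the given $\tilde\tau$ when $\rho$ is small enough. By (3.5), $D=O(t^{2p-2})=O(t^\gamma)$, which completes (a).

For (b), take $p=2$ and $\lambda=2t$. Since $\psi(r)\ge r/3$, we have $0\le\lambda|x|/|\bar x|\le2\psi(|x|)$ for all $x$. Subtracting the second vector in (3.6) from the first therefore leaves the first coordinate unchanged and does not increase the modulus of the second. Hence (1.6) holds on the whole space with $\tilde\tau=1$. By (3.5), $D=O(t^4)$, which proves (b). ■

Thus the exponent (1.10), including its change of form at $\theta\kappa s=2$, cannot be improved under the assumptions of Theorem 1. The restriction $\tilde\tau<1$ cannot be relaxed to $\tilde\tau\le1$, even for potential operators in Hilbert space.
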